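# The Slowest Sustained Convergence of Dual Consensus Algorithms with Finitely Many Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how slowly the last iterates of the dual consensus algorithms DUCA and Pro-DUCA can converge on one fixed convex problem with $n$ coupled constraints, under Slater's condition. Known examples with residual near $k^{-1/2}$ depend on the horizon or are infinite-dimensional. We show that the slowest power law that the residual can sustain at all iterations is governed by
$$\gamma_n=\min_{b\ge1}\frac{b^n+2}{2(b^{n-1}+1)}=\frac12+\frac{1+\ln n+o(1)}{2n}.$$
For every $\gamma<\gamma_n$, the residual of Pro-DUCA falls below $k^{-\gamma}$ infinitely often. For $n\ge4$ and every $\gamma>\gamma_n$, every admissible parameter setting admits a finite-dimensional problem on which the residual always exceeds a multiple of $k^{-\gamma}$. For DUCA with $n\ge6$, the corresponding exponent lies between $\gamma_{n-1}$ and $\gamma_{n-2}$ on networks with $n-2$ mutually non-interacting agents.

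## I. Introduction

In distributed optimization with coupled constraints, agents minimize a sum of private costs while sharing a few resources. Liu, Wu, Wang and Lu [1] proposed DUCA and its proximal variant Pro-DUCA for this task. Their framework contains Tracking-ADMM, Augmented Lagrangian Tracking, and dual versions of P-EXTRA and distributed ADMM. They proved $O(1/k)$ objective and feasibility errors for the *averaged* iterates, whereas their simulations report the *last* iterates.

For last iterates, proximal point theory gives a residual of order $o(k^{-1/2})$ [2], [3]. The evidence that this order is tight for splitting methods falls into two categories. The first chooses a new problem for each horizon [4], [5]. The second uses a fixed problem with infinitely many constraints [3], [6]. Neither describes the setting of [1], where one problem is solved and the number $n$ of coupled constraints is finite.

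This article treats that setting. The contributions are as follows.

1. For every $n\ge4$, $\gamma>\gamma_n$ and admissible parameter setting, we construct a problem with $n$ equality constraints on which the residual of Pro-DUCA is at least $ck^{-\gamma}$ for all $k$. The feasibility error reaches this size in every late window $[k,2k]$. Since $\gamma_n<3/4$, the $O(1/k)$ feasibility bound of [1] fails for last iterates at every large time scale.
2. We prove that no problem with $n$ coupled constraints sustains an exponent below $\gamma_n$, whatever the network and the local dimensions. The exponent of Pro-DUCA is therefore exact for $n\ge4$.
3. For DUCA with $n\ge2$, the guarantee improves to $\gamma_{n-1}$. For $n\ge6$, the construction approaches $\gamma_{n-2}$ when $n-2$ agents are mutually non-interacting.

Section II formulates the question, and Section III builds the examples. Section IV discusses earlier work. Section V proves the guarantee, Section VI lists numerical values, and Section VII concludes.

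*Notation and Definition:* We write $\Delta z^k=z^k-z^{k-1}$, $\|z\|_M^2=z^TMz$ and $(\kappa*z)^k=\sum_{l=1}^k\kappa(k-l)z^l$. An $N\times N$ matrix acts blockwise on $(\mathbb R^n)^N$, and $M^\dagger$ is the pseudo-inverse. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the iteration indices.

## II. Problem and Motivation

Consider $N\ge2$ agents and the problem
$$\min_{x_i\in X_i}\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i g_i(x_i)\le 0_m,\quad\sum_i h_i(x_i)=0_p,$$
which has $n=m+p\ge1$ coupled constraints. We use the assumptions of [1], with the penalty parameter absorbed into $H$ and $\tilde H$.

**Assumption 1.** The sets $X_i$ and the functions $f_i,g_i$ are convex, and the $h_i$ are affine. An optimal solution exists. Some point in the relative interior of $\prod_iX_i$ satisfies the equalities and strictly satisfies the inequalities.

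**Assumption 2.** The matrices $A,H,\tilde H\in\mathbb R^{N\times N}$ are symmetric positive semidefinite, $H\succeq\tilde H$, and $\mathrm{Null}(H)=\mathrm{Null}(\tilde H)=\mathrm{span}(\mathbf 1)$. The matrix $D=A+H$ is diagonal and positive definite.

Both assumptions are in force throughout. Let $\mathcal C$ be the convex set of pairs $(x,u)$ with $x_i\in X_i$ and $u_i\in(g_i(x_i)+\mathbb R^m_+)\times\{h_i(x_i)\}$. The algorithms are
$$(x^k,u^k)\in\arg\min_{(x,u)\in\mathcal C}\ f(x)+\tfrac12\|Ay^{k-1}-v^{k-1}+u\|^2_{D^{-1}}+\tfrac\alpha2\|x-x^{k-1}\|^2,\tag{1}$$
$$Dy^k=Ay^{k-1}-v^{k-1}+u^k,\qquad v^k=v^{k-1}+\tilde Hy^k.\tag{2}$$
Eliminating the slack in $u$ gives the projected updates of [1]. DUCA has $\alpha=0$, and Pro-DUCA has $\alpha>0$.

A *run* is any sequence satisfying (1)–(2) with $\sum_iv_i^0=0$. Given (2), condition (1) is equivalent to $(x^k,u^k)\in\mathcal C$ and
$$f(x)-f(x^k)+\langle y^k,u-u^k\rangle+\alpha\langle\Delta x^k,x-x^k\rangle\ge0\quad\forall(x,u)\in\mathcal C.\tag{3}$$
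Moreover, (2) gives
$$u^k=A\Delta y^k+(H-\tilde H)y^k+v^k.\tag{4}$$

Put $a=\sum_iD_{ii}$, $\bar y=\sum_iD_{ii}y_i/a$ and $y_\perp=y-\mathbf 1\otimes\bar y$. Summing (4) over the agents yields
$$w^k:=\sum_iu_i^k=a\Delta\bar y^k\in\mathbb R^n.$$
Let $\pi=(x,v)$ and $s=(\pi,y)$. We use the seminorms
$$\|\pi\|^2=\alpha\|x\|^2+\|v\|^2_{\tilde H^\dagger},\qquad\|s\|^2=\|\pi\|^2+\|y\|_A^2,$$
and the associated bilinear forms. The *residual* and the *feasibility error* are
$$r_k=\|\Delta s^k\|,\qquad e_k=\Big\|\Big(\big[\textstyle\sum_ig_i(x_i^k)\big]_+,\ \sum_ih_i(x_i^k)\Big)\Big\|.$$

**Lemma 1.** In every run, $\|s^k\|$ and $\|y^k\|$ are bounded, and the following hold.

1. $\sum_kr_k^2<\infty$, and $r_k^2+\|\Delta^2s^k\|^2\le r_{k-1}^2$ for $k\ge2$. In particular, $r_k=o(k^{-1/2})$.
2. $e_k\le\|w^k\|$, and $\|w^k\|+\|y_\perp^k\|+\|u^k-v^k\|+|f(x^k)-f^\star|\lesssim r_k$.
3. $\|\Delta y^k_\perp\|+\|\Delta^2\bar y^k\|\lesssim\|\Delta^2s^k\|$.

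*Proof:* See Appendix A. ∎

Thus $r_k$ controls both errors studied in [1]. The *sustained exponent* of a run is
$$\inf\{\gamma:\ \text{there is }c>0\text{ with }r_k\ge ck^{-\gamma}\text{ for all }k\ge1\},$$
with $\inf\emptyset=\infty$. Smaller exponents mean slower runs. Lemma 1 only shows that the exponent is at least $1/2$.

For an integer $L\ge1$, define
$$\gamma_L=\min_{b\ge1}\frac{b^L+2}{2(b^{L-1}+1)}.\tag{5}$$
The derivative of this quotient has the sign of $b^L+Lb-2(L-1)$. Hence $\gamma_L=3/4$ for $L\le3$. For $L\ge4$, we have $\gamma_L<3/4$, and the minimizer $b_L\in(1,3/2)$ satisfies
$$b_L^L+Lb_L=2(L-1),\qquad\gamma_L=\frac{Lb_L}{2(L-1)},\qquad\gamma_Lb_L^{L-1}=L(1-\gamma_L)>1.\tag{6}$$
The quotient in (5) averages $b/2$ and $1$ with weights $b^{L-1}$ and $1$, so $\gamma_L$ strictly decreases for $L\ge3$. Also, (6) gives $b_L^L/L\to1$, which proves the expansion in the abstract.

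## III. Example Development

A single constraint can carry a slow rotation for a long but finite time. We let the constraints take turns. While one carries the dominant rotation, the others hold smaller rotations for later use.

### A. Reduction to Scalar Sequences

A *kernel pair* consists of real sequences $\kappa_1(t),\kappa_2(t)$, $t\ge0$, such that $\kappa_1(t)=1$ for $t\ge2$ and $\kappa_2(t)\to1$ geometrically.

A *module* for this pair is a bounded sequence of points $P^k=(\xi^k,w^k,z^k)\in\mathbb R^3$ and slopes $Q^k=(\chi^k,-\lambda^k,\sigma^k)$, $k\ge1$, with two properties. First, for some $\xi^0,\lambda^0$,
$$\xi=\xi^0-\kappa_1*\chi,\qquad\lambda=\lambda^0+\kappa_2*w,\qquad z=-\kappa_1*\sigma.\tag{7}$$
Second, there are numbers $F^k$ with
$$F^{l'}-F^l-\langle Q^l,P^{l'}-P^l\rangle\ge0\quad\forall l,l'\ge1.\tag{8}$$

Distinct agents $i,j$ are *non-interacting* if $H_{ij}=\tilde H_{ij}=0$. In the single-exchange implementation of [1], this means that they are not neighbors.

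**Lemma 2.** Let $L\ge1$, and suppose that one of the following holds:

- (a) $\alpha>0$ and $n\ge L$;
- (b) $\alpha=0$, $n\ge L+2$, and there are $L$ mutually non-interacting agents;
- (c) $\alpha=0$ and $n\ge3L$.

Then there are $L$ kernel pairs with the following property. Given one module for each pair, there is a finite-dimensional problem with $n$ equality constraints, compact sets $X_i$ and Lipschitz costs that satisfies Assumption 1. Its run from $x^0=0$, $y^0=v^0=0$ is unique. The first $L$ constraint residuals of this run are fixed positive multiples of the sequences $w$ of the modules.

*Proof:* See Appendix B. ∎

### B. Stages

Fix $L\ge4$, $\gamma\in(\gamma_L,1)$ and $b=b_L$. For small $\delta\in(0,1/4)$ and large $T$, put $T_j=T^{b^j}$ for $j\in\mathbb Z$. Stage $j\ge1$ will cover the iterations between $T_j$ and $T_{j+1}$. Its frequency, amplitude, end time and start time are
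$$\omega_j=T_{j+1}^{-1/2-\delta},\qquad B_j=T_j^{-\gamma}/\omega_j,\qquad E_j=T_{j+1}^{1+\delta},\qquad S_j=\lceil2E_{j-L}\rceil.$$

We fix $\delta$ so small that, as $T\to\infty$, we have $S_j\le T_j$ and $\omega_jT_j\to\infty$ uniformly in $j$, and
$$\sum_{j\ge1}\Big(T_j^{-\gamma}S_j^{1+4\delta}+jB_jS_j^{1-\gamma+4\delta}\Big)\to0.\tag{9}$$
The first two requirements can be met because $1<b<2$. For (9), express both products as powers of $T_{j-L+1}$. At $\delta=0$ the exponents are
$$1-\gamma b^{L-1}\qquad\text{and}\qquad\tfrac12b^L+1-\gamma(b^{L-1}+1).$$
They are negative by (6) and (5).

Define convex functions $\psi_j$ and $\Phi_j$ by $\psi_j(0)=0$ and
$$\psi_j'(t)=t\min\{\omega_j,\ T_{j+1}^{-1}+|\omega_jt|^{1/\gamma}\},\qquad\Phi_j(\xi,w)=\psi_j(\xi)+\psi_j^*(\omega_j\xi-w),$$
where $\psi_j^*$ is the convex conjugate. Given a kernel pair, stage $j$ is the following solution of the first two relations in (7). For $k\le S_j$ it is at rest:
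$$\chi_j^k=w_j^k=0,\qquad\lambda_j^k=B_j,\qquad\xi_j^k=\psi_j'(B_j)/\omega_j.$$
For $k>S_j$ it satisfies
$$\chi_j^k=\omega_j\lambda_j^k+\psi_j'(\xi_j^k),\qquad w_j^k=\omega_j\xi_j^k-\psi_j'(\lambda_j^k).\tag{10}$$
Equivalently, $(\chi_j^k,-\lambda_j^k)=\nabla\Phi_j(\xi_j^k,w_j^k)$. The right sides of (10) are $O(\omega_j)$-Lipschitz, so for large $T$ each step is uniquely solvable by contraction.

**Lemma 3.** For large $T$, there are nonincreasing sequences $\varrho_j(k)$ with the following properties. All constants are independent of $j$ and $T$.

1. $\omega_j|\xi_j^k|+\omega_j|\lambda_j^k|+|\chi_j^k|+|w_j^k|+|\Delta\xi_j^k|\lesssim\varrho_j(k)\lesssim(T_j+k)^{-\gamma}$.
2. $\varrho_j(k)\le k^{-4}$ for $k\ge E_j$.
3. If $T_j\le k\le T_{j+1}$, then $w_j^l\gtrsim k^{-\gamma}$ for some $l\in[k,2k]$.

*Proof:* See Appendix C. ∎

### C. Gluing the Stages

Stages whose indices agree modulo $L$ will share one constraint. Their sum need not satisfy (8). The third coordinate $z$ repairs this by drifting at a speed slightly below $1/k$. Its convexity absorbs both the abrupt start of each stage and the conflict between stages of different frequencies. These two defects correspond to the two terms in (9).

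**Lemma 4.** For every kernel pair and all large $T$, the sum of the stages in any one residue class modulo $L$ can be completed to a module by suitable sequences $z,\sigma$.

*Proof:* See Appendix D. ∎

**Theorem 1 (slow instances).** Fix matrices satisfying Assumption 2. Let $L\ge4$ and $\gamma>\gamma_L$, and suppose that (a), (b) or (c) of Lemma 2 holds. Then there is a finite-dimensional problem with $n$ equality constraints and compact local sets, satisfying Assumption 1, whose zero-initialized run obeys
$$r_k\ge ck^{-\gamma}\quad\forall k\ge1,\qquad\max_{k\le l\le2k}e_l\ge ck^{-\gamma}\quad\text{for all large }k,$$
for some $c>0$.

*Proof:* We may assume $\gamma<1$. Assign one residue class to each kernel pair of Lemma 2. Apply Lemma 4 with a common $T$, and realize the resulting modules by Lemma 2.

Let $T_j\le k\le T_{j+1}$, and take $l$ from Lemma 3.3. The later stages in the class of $j$ are at rest at time $l$, because $S_{j+L}\ge2T_{j+1}$. Each earlier stage $i$ in this class has $E_i\le S_j\le l$, so these stages contribute $O(jl^{-4})=O(l^{-3})$ in total. Hence $e_l\gtrsim k^{-\gamma}$ for large $k$. By Lemma 1, $r_k\ge r_l\gtrsim e_l$. Monotonicity of $r_k$ extends the residual bound to all $k$. ∎

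**Remark 1.** Given any $\gamma\in(1/2,1)$, choose $L\ge4$ with $\gamma_L<\gamma$ and realize only one residue class. Then $e_k\gtrsim k^{-\gamma}$ *infinitely often*, with one constraint for Pro-DUCA and three for DUCA. So no exponent above $1/2$ can be guaranteed at all iterations in these cases.

## IV. Connections to the Existing Works

### A. Slow Examples

Gu and Yang [4] obtained the exact worst case of the proximal point method, attained by a planar rotation tuned to the horizon. Chen et al. [5] gave horizon-dependent slow instances for ADMM, and noted that they do not assert the existence of a single fixed finite-dimensional one. Davis and Yin [3] combined infinitely many planar rotations into a fixed slow example for Douglas–Rachford splitting. Li and Lin [6] used that framework for the feasibility error of ADMM.

The use of rotations at several frequencies comes from [3], [4]. The new ingredients here are the reuse of a constraint at a lower frequency and the proof that this reuse cannot be faster. To our knowledge, the dependence of the sustained exponent on the number of constraints has not been determined before.

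### B. Faster Rates

Yuan and Xiao [7] proved linear convergence of Proximal-Tracking under strong convexity and calmness. Momentum variants reach residual norms of order $o(1/k)$ [8]. These results restrict the problem or change the algorithm, whereas the next section does neither.

### C. Borrowed Tools

Lemma 1 is the usual proximal point analysis [2], [3]. Condition (8) is the standard convex interpolation criterion [9]. The sorting and growth-ratio argument in Lemma 7 is modeled on lower bounds for searching on several rays; see [10].

## V. Convergence Analysis

We show that a slow run must oscillate, and that oscillations at different frequencies occupy nearly orthogonal directions of $\mathbb R^n$. In Lemmas 5 and 6, we fix a run with
$$r_k\gtrsim k^{-\gamma},\qquad0<\gamma<1.\tag{11}$$
For integers $1\le t\le K$ and $l$ uniform on $\{K,\dots,2K-1\}$, define the random vectors
$$W_{K,t}=\frac{\bar y^{l+2t}-2\bar y^{l+t}+\bar y^l}{t\,r_K},\qquad V_{K,i}=\frac{v_i^{l+h}-v_i^l}{h\,r_K},\qquad h=\lceil K^{1/4}\rceil.$$
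They take values in $\mathbb R^n$ and are uniformly bounded by Lemma 1.

**Lemma 5 (oscillation).** As $M\to\infty$, one can choose integers $K=M^{1+o(1)}$ and $t\in[K^{1/2-o(1)},K]$ such that $\mathbb E\|W_{K,t}\|\ge K^{-o(1)}$. If $\alpha=0$, then also $\mathbb E\|V_{K,i}\|\ge K^{-o(1)}$ for some agent $i$.

*Proof:* See Appendix E. ∎

**Lemma 6 (orthogonality).** Let $K'\le K$, and sample the two vectors in each product independently. Then
$$\mathbb E|\langle W_{K,t},W_{K',t'}\rangle|\lesssim\frac{t'}t+\frac1{tK'r_Kr_{K'}}.\tag{12}$$
If $\alpha=0$, then also
$$\mathbb E|\langle W_{K,t},V_{K',i}\rangle|\lesssim\frac1t+\frac1{(K')^{1/4}}+\frac1{tK'r_Kr_{K'}}.\tag{13}$$

*Proof:* See Appendix F. ∎

**Lemma 7 (selection of scales).** Let $L\ge1$, $q>1$ and $0<q\gamma<\gamma_L$. Let $\nu$ be a real function on $\{1,q,q^2,\dots\}$ with $\nu(\tau)\ge\tau$. Then there are grid points $\tau_0<\dots<\tau_L$ with $\nu(\tau_0)<\dots<\nu(\tau_L)$ and
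$$2\gamma\tau_j-\nu(\tau_j)<2(1-\gamma)\tau_0,\qquad j=1,\dots,L.\tag{14}$$

*Proof:* See Appendix G. ∎

**Theorem 2 (guarantee).** Suppose that Assumptions 1 and 2 hold. Let $L=n$ for Pro-DUCA and $L=\max\{n-1,1\}$ for DUCA. Then every run satisfies, for every $\gamma<\gamma_L$,
$$\liminf_{k\to\infty}k^\gamma r_k=0,\qquad\liminf_{k\to\infty}\ k^\gamma\sup_{l\ge k}\big(e_l+|f(x^l)-f^\star|\big)=0.$$

*Proof:* By Lemma 1, the first claim implies the second. Suppose that the first fails. Then (11) holds for some $\gamma\in(0,\gamma_L)$. Choose $q>1$ with $q\gamma<\gamma_L$.

For each grid point $\tau$, apply Lemma 5 at the scale $M^\tau$. This gives a window $K_\tau=M^{\tau+o(1)}$ and a lag $t_\tau$. By a diagonal argument, there is a sequence $M\to\infty$ along which, for every $\tau$,
$$t_\tau=M^{\nu(\tau)/2+o(1)},\qquad\tau\le\nu(\tau)\le2\tau.$$

Take $\tau_0,\dots,\tau_L$ from Lemma 7, and let $W_0,\dots,W_L$ be the corresponding independent vectors. For $i<j$, the two terms in (12) are powers of $M$ whose exponents tend to
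$$\tfrac12\big(\nu(\tau_i)-\nu(\tau_j)\big)\qquad\text{and}\qquad\gamma\tau_j-\tfrac12\nu(\tau_j)-(1-\gamma)\tau_i.$$
Both are negative, the second by (14). Hence $\mathbb E|\langle W_i,W_j\rangle|\le M^{-\varepsilon}$ for some $\varepsilon>0$ and all large $M$.

If $\alpha=0$ and $n\ge2$, append the vector $V$ of Lemma 5 for the window $K_{\tau_0}$. By (13), it satisfies the same bound against every $W_j$. For $j\ge1$ this follows from (14), and for $j=0$ from $\gamma<3/4$ and $\nu(\tau_0)\ge\tau_0$.

In every case we now have $n+1$ bounded independent vectors $U_0,\dots,U_n$ in $\mathbb R^n$. They satisfy $\mathbb E\|U_j\|^2\ge M^{-o(1)}$ and $\mathbb E\langle U_i,U_j\rangle^2\lesssim M^{-\varepsilon}$ for $i\ne j$. The positive semidefinite matrices
$$\Sigma_j=\mathbb E[U_jU_j^T]/\mathbb E\|U_j\|^2$$
have trace one, and $\operatorname{tr}(\Sigma_i\Sigma_j)\to0$ for $i\ne j$. Along a subsequence they converge to $n+1$ nonzero matrices with mutually orthogonal ranges in $\mathbb R^n$. This is impossible. ∎

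**Corollary 1.** Fix the algorithm parameters. Let $\gamma^\star(n)$ be the infimum of the sustained exponent over all runs on problems with $n$ coupled constraints that satisfy Assumption 1.

1. For Pro-DUCA and $n\ge4$, $\gamma^\star(n)=\gamma_n$.
2. For DUCA and $n\ge6$, $\gamma_{n-1}\le\gamma^\star(n)\le\gamma_{n-2}$ if there are $n-2$ mutually non-interacting agents.
3. For DUCA and $n\ge12$, $\gamma_{n-1}\le\gamma^\star(n)\le\gamma_{\lfloor n/3\rfloor}$ on every network.

*Proof:* Combine Theorems 1 and 2. ∎

**Remark 2.** For $n\ge4$ we have $\gamma_n<\gamma_{n-1}$. The proximal term therefore makes the worst sustained exponent strictly smaller, however small $\alpha>0$ is. No admissible choice of the weight matrices avoids this.

## VI. Numerical Values

The following values are rounded solutions of (6). The examples are asymptotic and require a very large $T$, so we report no simulations.

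| $L$ | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|
| $b_L$ | 1.114 | 1.167 | 1.191 | 1.197 | 1.046 |
| $\gamma_L$ | 0.743 | 0.729 | 0.715 | 0.665 | 0.528 |

The experiment in [1] has six coupled constraints. Over all problems with six constraints, the worst sustained exponent is about $0.715$ for Pro-DUCA. For DUCA it lies between $0.729$ and $0.743$ whenever four agents are mutually non-interacting.

## VII. Conclusion

We have determined the worst sustained exponent of Pro-DUCA for every $n\ge4$. For DUCA with $n\ge6$, we have located it between two consecutive terms of the same sequence on networks with enough non-interacting agents. We do not settle the exact exponent of DUCA, the cases $n\le3$, or whether the endpoint $\gamma=\gamma_n$ can be sustained.

## Appendix

For a run and $l,l'\ge1$, define
$$G(l,l')=f(x^{l'})-f(x^l)+\langle y^l,u^{l'}-u^l\rangle+\alpha\langle\Delta x^l,x^{l'}-x^l\rangle.$$
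By (3), $G\ge0$. Every $v^{l'}$ lies in the range of $\tilde H$, so $\langle y^l,v^{l'}\rangle=\langle\Delta v^l,\tilde H^\dagger v^{l'}\rangle$. Substituting (4) gives
$$G(l,l')+G(l',l)=-\langle s^l-s^{l'},\Delta s^l-\Delta s^{l'}\rangle-\|y^l-y^{l'}\|^2_{H-\tilde H}.\tag{15}$$

### A. Proof of Lemma 1

Assumption 1 provides an optimal $x^\star$ and a multiplier. Let $y^\star$ consist of $N$ copies of this multiplier. Let $u_i^\star=v_i^\star$ be $(g_i(x_i^\star),h_i(x_i^\star))$ minus its mean over the agents. These values form a constant run, so (15) also holds with $l'$ replaced by that run. Therefore $\langle s^k-s^\star,\Delta s^k\rangle\le0$, that is,
$$\|s^k-s^\star\|^2+r_k^2\le\|s^{k-1}-s^\star\|^2.$$
Taking $(l,l')=(k,k-1)$ in (15) gives $\langle\Delta s^k,\Delta^2s^k\rangle\le0$. These two inequalities prove part 1 and the boundedness of $\|s^k\|$.

Since $A\mathbf 1=D\mathbf 1$, we have $\|y\|_A^2=a\|\bar y\|^2+\|y_\perp\|_A^2$. Also, $\|\Delta v^k\|_{\tilde H^\dagger}=\|y^k\|_{\tilde H}\asymp\|y_\perp^k\|$, and likewise $\|\Delta^2v^k\|_{\tilde H^\dagger}\asymp\|\Delta y_\perp^k\|$. With (4) and the definition of $\mathcal C$, these facts give everything except the objective bound. For that bound, apply (3) to both runs:
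$$-\langle\bar y^\star,w^k\rangle\le f(x^k)-f^\star\le-\langle y^k,A\Delta y^k\rangle+\langle\Delta\pi^k,\pi^\star-\pi^k\rangle.$$
Both outer expressions are $O(r_k)$. ∎

### B. Proof of Lemma 2

In cases (a) and (c), agent 1 owns all modules. In case (b), each of the $L$ non-interacting agents owns one. The owner $i$ of a module has decision variables $(\xi,w,z)$.

*The variable $w$.* Give the module its own constraint $w=0$, in which no other variable appears. By (2), the owner's multiplier for this constraint is $\kappa*w$, where $\kappa$ is the response to a unit impulse.

After the impulse, (2) is a run on a problem with zero data, with $\bar y=1/a$. By Lemma 1, its state converges to $(y,v)=(\mathbf 1/a,0)$. A convergent orbit of a linear map on a finite-dimensional space converges geometrically, so $\kappa(t)\to1/a$ geometrically.

Condition (3) asks for the slope $-\lambda$ in $w$, where $\lambda=\kappa*w+\alpha\Delta w$. This has the form $\kappa_2*w$, with $\kappa_2(t)\to1/a$ geometrically.

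*The variables $\xi,z$ in case (a).* They appear in no constraint. Condition (3) asks for the slope $\chi=-\alpha\Delta\xi$, and similarly for $z$. Thus $\kappa_1\equiv1/\alpha$.

*The variables $\xi,z$ in cases (b) and (c).* In case (b), add one constraint containing all the $\xi$'s and one containing all the $z$'s. In case (c), add a separate constraint for each of these variables. Every non-owner contributes a cost-free scalar variable to each added constraint, and the constraint sets the sum of its variables to zero.

For such a constraint, prescribe the multiplier $-\chi^k$ (or $-\sigma^k$) at each owner and $0$ at each non-owner. Define $v^k$ by (2), and define the agents' variables by (4). Since distinct owners do not interact,
$$\xi^k=-A_{ii}\Delta\chi^k-(H-\tilde H)_{ii}\chi^k-\tilde H_{ii}\sum_{l\le k}\chi^l,\qquad\chi^0=0.$$
This has the form $-\kappa_1*\chi$, with $\kappa_1(t)=\tilde H_{ii}>0$ for $t\ge2$. The same holds for $z$.

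*The costs.* Multiplying a coordinate of $P$ by a positive number and dividing its slope by the same number preserves (8). We use this to normalize both kernel limits to one. Translating the points or the slopes also preserves (8), after adjusting $F$, so we may take $\xi^0=\lambda^0=0$.

Give the module the cost
$$\Psi(P)=\sup_l\{F^l+\langle Q^l,P-P^l\rangle\}.$$
By (8) and boundedness, $\Psi$ is finite, convex and Lipschitz, and $Q^k\in\partial\Psi(P^k)$. Let each $X_i$ be a ball about zero that contains the constructed iterates, or $\{0\}$ for an agent without variables. Pad the constraints with $0=0$ if necessary.

Zero is a Slater point, and an optimum exists by compactness. The constructed sequence satisfies (2) and (3). It is the only run, because either $\alpha>0$ or every $h_i$ is injective on $X_i$. ∎

### C. Proof of Lemma 3

Write $\omega=\omega_j$ and $\mu=1/T_{j+1}$, and drop the index $j$ from the stage. As $T\to\infty$, we have $\omega^2=o(\mu)$ and $\mu\le1/T_j=o(\omega)$, uniformly in $j$. Put
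$$\zeta^k=(\xi^k,\lambda^k),\qquad Z^k=\zeta^0+\sum_{l\le k}(-\chi^l,w^l).$$
By (7), there are $C>0$ and $\beta\in(0,1)$ such that $\|\zeta^k-Z^k\|\le Cd_k$, where $d_k=\sum_{l\le k}\beta^{k-l}\|\Delta Z^l\|$. By (10), $\|\Delta Z^k\|\le2\omega\|\zeta^k\|$.

We claim that $d_k\le C_1\omega\|Z^k\|$, with $C_1=6/(1-\beta)$. This holds while the stage is at rest. Suppose that it holds at $k-1$. Then
$$\|\Delta Z^k\|\le2\omega\big(\|Z^{k-1}\|+Cd_{k-1}+(1+C)\|\Delta Z^k\|\big),$$
so $\|\Delta Z^k\|\le3\omega\|Z^{k-1}\|$ for small $\omega$. Consequently,
$$d_k\le(C_1-3)\omega\|Z^{k-1}\|\le C_1\omega\|Z^k\|.$$
This proves the claim, and it shows that $\zeta^k=Z^k+O(\omega\|Z^k\|)$.

For $k>S_j$, it now follows from (10) that
$$\|Z^{k-1}\|^2-\|Z^k\|^2=2\xi^k\psi'(\xi^k)+2\lambda^k\psi'(\lambda^k)+O(\omega^2\|Z^k\|^2).\tag{16}$$
The first two terms sum to at least $2\mu\|\zeta^k\|^2$, which dominates the error. Hence $\varrho(k):=\omega\|Z^k\|$ is nonincreasing, starting from $\varrho(S_j)\asymp T_j^{-\gamma}$. Along the stage, the minimum defining $\psi'$ is therefore attained by its second entry, which is $O(1/T_j)=o(\omega)$.

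Put $Y_k=\varrho(k)^{-1/\gamma}$. The right side of (16) is of order $(\mu+1/Y_k)\|Z^k\|^2$. Thus
$$Y_k-Y_{k-1}\asymp1+\mu Y_{k-1}\quad(k>S_j),\qquad Y_{S_j}\asymp T_j.$$
Since $S_j\le T_j$, this gives $Y_k\gtrsim T_j+k$ and proves part 1.

The recursion also gives $Y_k\ge e^{c\mu(k-S_j)}$. For $k\ge E_j$ we have $\mu(k-S_j)\ge\frac12k^{\delta/(1+\delta)}$. This proves part 2 for large $T$.

Finally, the recursion gives $Y_l\lesssim T_j+l$ for $l\le2T_{j+1}$. So $\varrho(l)\gtrsim k^{-\gamma}$ on the window in part 3. By (10), the polar angle of $Z^l$ advances by $(1+o(1))\omega$ per step. Since $k\omega\ge T_j\omega\to\infty$, some $Z^l$ in the window lies within $\pi/4$ of the positive first axis. There, $w^l\ge\varrho(l)/2$. ∎

### D. Proof of Lemma 4

All constants below are independent of $T$ and of the stage indices.

**Step 1: the drifting coordinate.** Put
$$\sigma^k=\max\{k,k_0\}^{-1-\delta}(1-\eta)^{\#\{j\ge1:\,S_j<k\}},\qquad z=-\kappa_1*\sigma.$$
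For $k\ge3$, the number $-\Delta z^k$ is a fixed combination of $\sigma^k,\sigma^{k-1},\sigma^{k-2}$ whose coefficients sum to one. We can therefore fix $k_0$ large and $\eta>0$ small so that, for all large $T$,
$$\sigma^k/2\le-\Delta z^k\le2\sigma^k\quad(k\ge3),\qquad z^k\ge z^{k_0}\quad(k\le k_0).$$
In particular, $z$ is bounded. Take $T$ so large that $S_1>2k_0$. The number of start times below $k$ is $O(\ln\ln(k+2))$, so $\sigma^k\gtrsim k^{-1-2\delta}$.

Let $\varphi'$ interpolate the points $(z^k,\sigma^k)$ linearly, and extend it by constants. It is nondecreasing, so $\varphi$ is convex. Put
$$\Gamma(l,l')=\varphi(z^{l'})-\varphi(z^l)-\sigma^l(z^{l'}-z^l)\ge0.$$
With $k_-=\max\{\min\{l,l'\},k_0\}$ and $k_+=\max\{l,l'\}$, integration gives
$$\Gamma(l,l')\ge\sum_{k_-<k\le k_+}\frac{\sigma^k}2\,\Big|\frac{\sigma^{k-1}+\sigma^k}2-\sigma^l\Big|.$$
We deduce three bounds:
$$\Gamma(l,l')\gtrsim k_-^{-4}\quad\text{if }k_+>k_-,\tag{17}$$
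$$\Gamma(l,l')\gtrsim k_-^{-1-4\delta}\quad\text{if }k_+\ge2k_-,\tag{18}$$
$$\Gamma(l,l')\gtrsim S_j^{-2-4\delta}\min\{l'-S_j,S_j\}\quad\text{if }l\le S_j<l'.\tag{19}$$

- For (17), keep the term $k=k_-+1$ and use $\sigma^{k-1}-\sigma^k\ge\sigma^{k-1}/k$.
- For (18), keep the upper half of $(k_-,2k_-]$ if $l<l'$, and its lower half otherwise.
- For (19), keep $S_j<k\le\min\{l',2S_j\}$, where the absolute value is at least $\eta\sigma^{S_j}/2$.

**Step 2: the function values.** From now on, $i$ and $j$ range over the residue class. Write $P_j=(\xi_j,w_j)$ and $Q_j=(\chi_j,-\lambda_j)$. By Lemma 3 and (9), their sums converge uniformly and are bounded. By linearity, the sums satisfy (7). Define
$$F^k=\varphi(z^k)+\sum_j\Phi_j(P_j^k)+\sum_{i<j}\langle Q_j^0,P_i^k\rangle.$$
These series converge absolutely, since $\Phi_j(P_j^k)=O(B_j^2)$ and $P_j^k,Q_j^k=O(B_j)$. The left side of (8) equals $\Gamma+\sum_jG_j-\sum_{i<j}R_{ij}$, where
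$$G_j=\Phi_j(P_j^{l'})-\Phi_j(P_j^l)-\langle Q_j^l,P_j^{l'}-P_j^l\rangle,$$
$$R_{ij}=\langle Q_i^l,P_j^{l'}-P_j^l\rangle+\langle Q_j^l-Q_j^0,P_i^{l'}-P_i^l\rangle.$$

**Step 3: the start of a stage.** If $l>S_j$, then $G_j\ge0$ by convexity. If $l,l'\le S_j$, then $G_j=0$.

If $l\le S_j<l'$, the slope $Q_j^l$ differs from $\nabla\Phi_j(P_j^l)$ only in the first coordinate, and by at most $2T_j^{-\gamma}$. Lemma 3.1, $B_j\le1$ and (19) give
$$-G_j\lesssim T_j^{-\gamma}\min\{T_j^{-\gamma}(l'-S_j),1\}\lesssim T_j^{-\gamma}S_j^{1+4\delta}\,\Gamma.$$
The last step uses $T_j^{-\gamma}S_j\le1$, which follows from (9).

**Step 4: two different stages.** The term $R_{ij}$ vanishes unless $l\ne l'$ and $k_+>S_j$. Since $\omega_j\le\omega_i$, Lemma 3.1 gives
$$|R_{ij}|\lesssim B_j\,\varrho_i(\min\{l,l'\}).$$
If $k_->E_i$, then Lemma 3.2 and (17) give $|R_{ij}|\lesssim B_j\Gamma$. Otherwise $k_+>S_j\ge2E_i\ge2k_-$, and (18) gives
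$$|R_{ij}|\lesssim B_jk_-^{-\gamma}\lesssim B_jS_j^{1-\gamma+4\delta}\,\Gamma.$$

By (9), the defects in Steps 3 and 4 sum to at most $\Gamma$ when $T$ is large. This proves (8). ∎

### E. Proof of Lemma 5

**Step 1: the primal and dual parts move equally fast.** In this step, sums range over $K<k\le2K$. By (15),
$$0\le G(k,k-1)\le\tfrac12(r_{k-1}^2-r_k^2).$$
Summing, and using $|f(x^k)-f^\star|\lesssim r_k$, gives
$$\sum\big(\langle y^k,\Delta u^k\rangle+\alpha\|\Delta x^k\|^2\big)=O(r_K).$$
Substitute (4). By Lemma 1, $\sum\|\Delta^2s^k\|^2\le r_K^2$ and $\sum\|\Delta y_\perp^k\|^2\lesssim r_K^2$. Summation by parts therefore yields
$$\sum\langle y^k,(H-\tilde H)\Delta y^k\rangle=O(r_K^2),$$
$$\sum\langle y^k,A\Delta^2y^k\rangle=-\sum\langle\Delta y^k,A\Delta y^{k-1}\rangle+O(r_K)=-a\sum\|\Delta\bar y^k\|^2+O(r_K).$$
The remaining terms equal $\sum\|\Delta\pi^k\|^2$. Hence
$$\sum\|\Delta\pi^k\|^2=a\sum\|\Delta\bar y^k\|^2+O(r_K)=\tfrac12\sum r_k^2+O(r_K).\tag{20}$$

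**Step 2: the window.** Consider the first $\lceil\sqrt{\ln M}\rceil$ powers of two above $M$. By (11), the product of the ratios $r_{2K}/r_K$ over these values of $K$ is at least $M^{-O(1)}$. So one of them satisfies $r_{2K}\ge r_KK^{-o(1)}$, and we fix this $K$.

Since $Kr_K\gtrsim K^{1-\gamma}$, the error in (20) is negligible. All increments in the window are $O(r_K)$, so
$$\mathbb E\|\Delta\bar y^{l+1}\|\ge r_KK^{-o(1)},\qquad\mathbb E\|\Delta\pi^{l+1}\|\ge r_KK^{-o(1)}.\tag{21}$$

**Step 3: the lag.** Put $m_t=(\bar y^{l+t}-\bar y^l)/t$. Then
$$m_1=\Delta\bar y^{l+1},\qquad m_K=O(1/K),\qquad m_{2t}-m_t=\tfrac12r_KW_{K,t}.$$
Telescoping and (21) give a power of two $t<K$ with $\mathbb E\|W_{K,t}\|\ge K^{-o(1)}$.

The numerator of $W_{K,t}$ is a sum of $t^2$ second differences of $\bar y$. By Lemma 1 and the Cauchy–Schwarz inequality, each has mean norm $O(r_K/\sqrt K)$. Thus $\mathbb E\|W_{K,t}\|\lesssim t/\sqrt K$, which forces $t\ge K^{1/2-o(1)}$.

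The same estimate for $\Delta^2v$ shows that $(v^{l+h}-v^l)/h$ differs from $\Delta v^{l+1}$ by $O(r_KK^{-1/4})$ in mean norm. If $\alpha=0$, then $\|\Delta\pi\|\asymp\|\Delta v\|$, and the last claim follows from (21). ∎

### F. Proof of Lemma 6

Let $l$ and $l'$ be independent and uniform on any intervals of positive integers of lengths $K$ and $K'$. For fixed $l'$,
$$-\langle s^l-s^{l'},\Delta s^l\rangle\le\tfrac12\big(\|s^{l-1}-s^{l'}\|^2-\|s^l-s^{l'}\|^2\big),$$
which telescopes in $l$. The same holds with the roles reversed. Hence (15) and $G\ge0$ give
$$\mathbb E|G(l,l')|\lesssim1/K'.\tag{22}$$

By (4) and Lemma 1, for $l\ge K$ and $l'>K'$,
$$G(l,l')=\langle\bar y^l,w^{l'}\rangle+\langle\Delta\pi^l,\pi^{l'}\rangle+J_1(l)+J_2(l')+O(r_Kr_{K'}),$$
where $J_1$ and $J_2$ each depend on one index. The error is $O(1/K')$ by Lemma 1.1.

Now sample $l,l'$ from the two windows. Apply the following operators in the first and second index, respectively:
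$$J\mapsto J(l+2t)-2J(l+t)+J(l),\qquad J\mapsto\frac1{t'}\sum_{d=1}^{t'}\big(J(l'+t'+d)-J(l'+d)\big).$$
Each operator annihilates constants, and its coefficients have absolute sum at most four. So $J_1$ and $J_2$ disappear, and by (22) the result has mean absolute value $O(1/K')$.

The first inner product becomes $a\,t\,r_Kr_{K'}\langle W_{K,t},W_{K',t'}\rangle$. The second becomes a number of size at most $4r_K\cdot t'r_{K'}$. Dividing by $a\,t\,r_Kr_{K'}$ proves (12).

Let $\alpha=0$. Then $G$ is a sum of agent-wise gaps, each nonnegative by (3), so each satisfies (22). The only term in the $i$th gap that involves both indices is $\langle y_i^l,u_i^{l'}\rangle$. Apply the same operator in $l$, and the difference of lag $h=\lceil(K')^{1/4}\rceil$ in $l'$. Since $y_i^l=\bar y^l+O(r_K)$ and $u_i^{l'}=v_i^{l'}+O(r_{K'})$, we obtain
$$\mathbb E\big|\big\langle W_{K,t}+O(1/t),\ V_{K',i}+O(1/h)\big\rangle\big|\lesssim\frac1{thK'r_Kr_{K'}}.$$
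This implies (13). ∎

### G. Proof of Lemma 7

Suppose that no such points exist. Let $1=\theta_1<\theta_2<\cdots$ be the grid points at which $\nu$ exceeds all its earlier values. There are infinitely many, because $\nu(\tau)\ge\tau$. They satisfy
$$\nu(\theta_j)\ge\nu(\theta_{j+1}/q)\ge\theta_{j+1}/q.$$
Put $c_j=2q\gamma\theta_j-\theta_{j+1}$.

Fix $i\ge2$. At most $L-1$ indices $j\ge i$ satisfy $c_j<2(1-\gamma)\theta_i$. Indeed, $L$ such points $\theta_j$, together with $\tau_0=\theta_i/q$, would satisfy the conclusion of the lemma. So at most $i+L-2$ indices in total satisfy this inequality. In particular, the $c_j$ are bounded below.

Sort $c_1,\dots,c_J$ increasingly. For $2\le i\le J-L+1$, the entry in position $i+L-1$ is at least $2(1-\gamma)\theta_i$. Summing, with $\Theta_J=\sum_{j\le J}\theta_j$, gives
$$2q\gamma\,\Theta_J\ge\Theta_{J+1}+2(1-\gamma)\Theta_{J-L+1}-O(1).$$

Hence $b=\limsup_J\Theta_{J+1}/\Theta_J$ is finite and at least one. Also, $\Theta_{J-L+1}/\Theta_J\ge b^{1-L}-o(1)$. Dividing by $\Theta_J\to\infty$ yields
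$$2q\gamma\ge b+2(1-\gamma)b^{1-L}\ge b+2(1-q\gamma)b^{1-L}.$$
Therefore $q\gamma\ge(b^L+2)/(2(b^{L-1}+1))\ge\gamma_L$, a contradiction. ∎
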